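# Exact Order of Approximation by Equispaced Logistic and Gompertz Functions with a Common Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of best uniform approximation of $C^r$ functions by $N$ logistic or Gompertz functions, with equispaced nodes and a common slope $w$, is determined up to constant factors for all $N$ and $w$. For $r\ge2$, logistic sums keep the optimal order $N^{-r}$ up to the critical slope $\kappa N/((r-1)\log N)$, where $\kappa=3.8208\ldots$. Gompertz sums keep it only for bounded slopes. Their error is not monotone in $w$, and its order is $(N\log N)^{-r/2}$ already for $w=2\log N$. An explicit translation of the nodes restores the optimal order.

**Key Words**: Sigmoidal functions, logistic function, Gompertz function, neural networks, order of approximation, exponential sums.

**AMS Subject Classifications**: 41A25, 41A30, 41A20

## 1 Introduction

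This paper concerns the sums

$$G(x)=c_0+\sum_{k=1}^N c_k\,\sigma\big(w(x-x_k)\big),\qquad x_k=k/N,\quad x\in[0,1],\tag{1.1}$$

where $\sigma$ is the logistic function $\sigma_L(x)=(1+e^{-x})^{-1}$ or the Gompertz function $\sigma_\alpha(x)=\exp(-\alpha e^{-x})$, $\alpha>0$. These are the two main examples of Costarelli and Spigler [3], who imitate the constant $c_0$ by a unit centered outside the interval. They take $w$ of order at least $N\log N$ and reach first order accuracy. In one experiment, they also find the logistic function more accurate than the Gompertz function.

We ask what these nodes can achieve when the coefficients are free. *How does the best possible error depend on the slope, and are the two sigmoidal functions really different?*

Let $E_r$ be the worst error on the unit ball of $C^r[0,1]$. For the logistic function we prove that, for all $w>0$,

$$E_r\asymp N^{-r}+N^{-1}e^{-\kappa N/w},\qquad \kappa:=4\int_0^1\frac{\operatorname{arsinh}v}{v}\,dv=3.8208\ldots.\tag{1.2}$$

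For the Gompertz function we prove that, for $0<w\le N$,

$$E_r\asymp\Big(\sqrt{Nw}+N(1+w)e^{-w/2}\Big)^{-r}+\frac{e^{-\sqrt{8\alpha N/w}}}{\sqrt{Nw}},\tag{1.3}$$

while $E_r\asymp1/N$ for $w\ge N$. Thus logistic sums are better, by an unbounded factor, in the whole range $1\ll w\ll N$.

The optimal order is known for several particular choices of the inner parameters. Mhaskar [9] uses very small weights. Li, Mao and Xu [7] use translates of $\tanh$ with a fixed slope and quasi-Chebyshev nodes. Bi and Deng [1] use differences of $\tanh$ with mesh size of order $1/N$ and slope of order $N/\log N$, with nodes extending beyond the domain. These works cover several variables and other norms, which are not treated here, but each concerns one regime of the parameters. We know of no earlier two-sided estimate for (1.1) valid for all slopes, nor of a separation between the two sigmoidal functions. Our results concern best approximation, and no bound on the coefficients is claimed.

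An exponential substitution turns logistic sums into rational functions, as stressed by Huybrechs and Trefethen [6]; see [11] for a related treatment of Gaussians. The same substitution turns Gompertz sums into exponential sums. We then use duality and Blaschke products, as in the Müntz–Jackson theory [5].

Section 2 contains the tools common to both cases. Estimate (1.2) is proved in Section 3, and (1.3) in Sections 4 and 5. Consequences and examples are collected in Section 6.

## 2 Notation and preliminary results

Let $r\in\mathbb N^+$ and $\|f\|_{C^r}:=\max_{0\le i\le r}\|f^{(i)}\|_\infty$. Put

$$\tau:=w/N,\qquad S:=e^w.$$

Unless otherwise stated, the positive constants $c,C$, and those implied by $\asymp$, depend only on $r$ and $\sigma$. The second Gompertz parameter $\beta$ of [3] is absorbed in $w$.

**Definition 2.1.** Let $V=V_{N,w}$ be the space of the sums (1.1). We set

$$E_r=E_r(\sigma;N,w):=\sup_{\|f\|_{C^r}\le1}\ \inf_{G\in V}\|f-G\|_\infty .$$

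**Lemma 2.1.** *(i) $cN^{-r}\le E_r\le1$.*

*(ii) For every $\tau_0>0$, we have $E_r\le C(\tau_0)/N$ when $\tau\ge\tau_0$.*

*(iii) There is $\tau_1$ such that $E_r\ge1/(8N)$ when $\tau\ge\tau_1$.*

*Proof.* (i) At $N+2$ equispaced points $y_i$, a nontrivial relation $\sum a_iG(y_i)=0$ holds on $V$. A sum of disjoint bumps gives $f$ with $\|f\|_{C^r}\le1$ and $f(y_i)=cN^{-r}\operatorname{sgn}a_i$. Its distance from $V$ is at least $cN^{-r}$.

(ii) As in [3], take $c_0=f(0)$ and $c_k=f(x_k)-f(x_{k-1})$. With the Heaviside function $H$ in place of $\sigma$, the error is at most $1/N$. Now use $|\sigma(y)-H(y)|\le Ce^{-|y|}$.

(iii) Suppose that $\|x-G\|_\infty\le1/(8N)$. Put $y_j=(j+\frac12)/N$ for $0\le j<N$, and $y_N=1$. The matrix taking $(c_k)_{k=1}^N$ to $(G(y_j)-G(y_{j-1}))_{j=1}^N$ differs from $\operatorname{diag}(1,\dots,1,\sigma(0))$ by $O(e^{-\tau/2})$ in the row-sum norm. For large $\tau$ this gives $|c_k|\le C/N$ for $k\ge1$. Hence $|G(\frac3{4N})-G(\frac1{4N})|\le Ce^{-\tau/4}/N$. But this difference is at least $1/(4N)$, a contradiction for large $\tau$. □

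**Remark 2.1.** It suffices to prove (1.2) and (1.3) for large $N$ and $\tau\le\tau_0$, with a fixed $\tau_0$ as small as we please. Indeed, bounded $N$ is covered by (i). If $\tau_0<\tau<\tau_1$, put $m=\lceil\tau/\tau_0\rceil$. Then $V_{N,w}\subset V_{mN,w}$ and $\tau/m\in[\tau_0/2,\tau_0]$, so the lower estimate for $(mN,w)$ gives $E_r\ge c/N$. Together with (ii) and (iii), this yields $E_r\asymp1/N$ for all $\tau\ge\tau_0$.

We now introduce the variables $u\in[0,w]$ and $t=e^u\in[1,S]$.

- In the logistic case, let $u=wx$ and $s(u)=\sigma_L(u)$. Then $V$ is spanned by $1$ and the functions $1/(t+p_k)$, where $p_k=e^{k\tau}$, $1\le k\le N$.
- In the Gompertz case, let $u=w(1-x)$ and $s(u)=\exp(-\alpha e^u)$. Then $V$ is spanned by $1$ and the functions $e^{-\lambda_jt}$, where $\lambda_j=\alpha e^{-j\tau}$, $0\le j<N$.

Functions and measures are transferred freely between $x$, $u$ and $t$. The norm $\|f\|_{C^r}$ of the target function always refers to $x$.

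Throughout, $\mu$ is a real measure on $[0,w]$ of total variation at most $1$ that annihilates $V$. By duality, $\operatorname{dist}(f,V)=\sup_\mu\int f\,d\mu$. Define

$$F(z):=\int s(u-z)\,d\mu(u).$$

This function vanishes at $\tau,2\tau,\dots,(N-1)\tau$. Consequently,

$$\int_0^w|F|\le\tau\int_0^w|F'|,\tag{2.1}$$

and $F'$ has a zero $z_k\in(k\tau,(k+1)\tau)$ for each $k=1,\dots,N-2$.

**Lemma 2.2.** *Let $w\ge1$ and $\|f\|_{C^r}\le1$. As a function of $u\in[0,w]$, $f=\phi_0+\phi_1'$, where $\phi_1$ is supported in $[-1,w+1]$ and*

$$\|\phi_1\|_{C^{r+1}(\mathbb R)}\le Cw^{-r},\qquad \|\phi_0\|_{C^m(\mathbb R)}\le C_m\ \ (m\ge0),\qquad \Big|\int\phi_0\,d\mu\Big|\le\frac Cw\|F\|_{L^1(\mathbb R)}.$$

*Only the last constant depends on $\sigma$.*

*Proof.* Extend $f$ to a compactly supported function $\phi(u)$ with $\|\phi^{(i)}\|_\infty\le Cw^{-i}$, $0\le i\le r$. Fix a real Schwartz function $K$ whose Fourier transform has compact support and equals $1$ near $0$. Put $\phi_0=K*\phi$.

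Let $K_0$ be the $(r+1)$-fold primitive of $\delta_0-K$ that vanishes at $-\infty$. All moments of $\delta_0-K$ vanish, so $K_0,\dots,K_0^{(r)}$ are integrable. Thus $K_0*\phi^{(r)}$ has derivative $\phi-\phi_0$ and $C^{r+1}$ norm at most $Cw^{-r}$. Multiplying it by a cutoff gives $\phi_1$.

The Fourier transform of $s'$ is $\pi\xi/\sinh\pi\xi$ or $-\alpha^{i\xi}\Gamma(1-i\xi)$, and has no real zero. Hence $K=K_1*s'$ for a Schwartz function $K_1$. With $\psi=K_1*\phi'$, we have $\|\psi\|_\infty\le C/w$ and $\phi_0=\psi*s+\text{const}$. Therefore $\int\phi_0\,d\mu=\int\psi F$. □

For $b>0$, the Blaschke product of the strip $|\operatorname{Im}z|<b$ with zeros $z_k$ is

$$\Pi_b(z):=\prod_{k=1}^{N-2}\tanh\frac{\pi(z-z_k)}{4b}.$$

When $w\ge1$ and $\tau\le1/8$, counting grid intervals gives

$$\#\{k:|z_k-\xi|\le2\}\ge\frac1\tau-4\ge\frac1{2\tau},\qquad -1\le\xi\le w+1.\tag{2.2}$$

**Lemma 2.3.** *Let $w\ge1$ and $\tau\le1/8$. Let $1\le b<\pi$ in the logistic case and $b=1$ in the Gompertz case. For $|\eta|<b$ and every interval $I$,*

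$$\int_I|F'(\xi+i\eta)|\,d\xi\le\frac C{\pi-b}\,\sup_{\xi\in I}|\Pi_b(\xi+i\eta)|.\tag{2.3}$$

*Moreover, for any points $z_k\in[k\tau,(k+1)\tau]$,*

$$|\Pi_b(\xi+i\eta)|\le e^{-c(b-|\eta|)/\tau},\qquad -1\le\xi\le w+1,\tag{2.4}$$

*and there is an absolute constant $w_0\ge3$ such that, for $w\ge w_0$ and small $\tau$,*

$$|\Pi_3(\xi)|\le e^{-4/\tau},\qquad0\le\xi\le w.\tag{2.5}$$

*Proof.* We have $\int|s'(\xi\pm ib)|\,d\xi\le C/(\pi-b)$. In the logistic case this follows from $|s'(\xi\pm ib)|^{-1}=4\sinh^2(\xi/2)+4\cos^2(b/2)$. In the Gompertz case the integral equals $1/\cos1$.

The function $F'/\Pi_b$ is analytic in the closed strip and decays exponentially, so its $L^1$ norm on horizontal lines is convex in $\eta$. Since $|\Pi_b|=1$ on the boundary, (2.3) follows.

Next,

$$|\tanh(X+iY)|^2=\frac{\cosh2X-\cos2Y}{\cosh2X+\cos2Y}\le\exp\Big(-\frac{2\cos2Y}{\cosh2X}\Big),\qquad |Y|\le\frac\pi4.$$

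Together with (2.2), this gives (2.4).

Finally, one of $[0,\xi]$, $[\xi,w]$ has length at least $w_0/2$. On that side, the $m$th nearest $z_k$ lies within $(m+1)\tau$ of $\xi$, as long as $(m+2)\tau\le w_0/2$. Thus

$$-\tau\log|\Pi_3(\xi)|\ge\int_{2\tau}^{w_0/2-\tau}\log\coth\frac{\pi y}{12}\,dy.$$

The integral over $(0,\infty)$ equals $3\pi/2>4$, which proves (2.5). □

We shall also use two classical facts.

- *Jackson's theorem:* every $g\in C^m[-1,1]$ is within $C_m(d+1)^{-m}\|g\|_{C^m}$ of a polynomial of degree at most $d$.
- *Jensen's inequality:* if $R$ is analytic on $|z-z_0|\le\rho$ and has $n$ zeros in $|z-z_0|\le\theta\rho$, $\theta<1$, then $|R(z_0)|\le\theta^n\max|R|$.

## 3 Approximation by logistic functions

**Theorem 3.1.** *For all $N\in\mathbb N^+$ and $w>0$,*

$$E_r(\sigma_L;N,w)\asymp N^{-r}+N^{-1}e^{-\kappa N/w}.$$

*Proof.* By Remark 2.1, we assume that $N$ is large and $\tau$ is small. The decreasing function $\omega(y):=2\operatorname{arsinh}e^{-y/2}$ satisfies

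$$\omega(y)<2e^{-y/2},\qquad\int_0^\infty\omega=\kappa<4.$$

*Step 1: the upper estimate for $w\le w_0$.* Map $t\in[1,S]$ affinely onto $y\in[-1,1]$, and put $R(z)=\int(z-y)^{-1}d\mu$ with $z=(\zeta+\zeta^{-1})/2$. As a function of $\zeta$, $R$ is analytic in the unit disc. It has $N$ zeros, corresponding to $t=-p_k$, in a disc $|\zeta|\le q$, where $q<1$ depends only on $w_0$.

The Schwarz lemma in $|\zeta|\le(1+q)/2$ gives $|R|\le C\theta^N$ on $|\zeta|=q$, with a fixed $\theta<1$. On the corresponding ellipse, a polynomial $P$ of degree $d$ is bounded by $q^{-d}\|P\|_{[-1,1]}$. By Cauchy's formula,

$$\Big|\int P\,d\mu\Big|\le Cq^{-d}\theta^N\|P\|_{[-1,1]}.$$

The $C^r$ norm of $f$ with respect to $y$ is bounded, uniformly for $0<w\le w_0$. Jackson's theorem with $d=\lfloor cN\rfloor$, $c$ small, now gives $E_r\le CN^{-r}$.

*Step 2: the term $\phi_1'$, for $w\ge w_0$.* We use an almost analytic extension (cf. [4]). Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Set

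$$\Phi(\xi+i\eta)=\chi(\eta)\sum_{j=0}^r\phi_1^{(j)}(\xi)\frac{(i\eta)^j}{j!}.$$

Then $|\bar\partial\Phi|\le Cw^{-r}|\eta|^r$. Apply the Cauchy–Pompeiu formula with the kernel $\frac12\coth\frac{z-u}2$, and differentiate in $u$:

$$\phi_1'(u)=-\frac1\pi\iint\frac{\bar\partial\Phi(z)}{4\sinh^2((z-u)/2)}\,d\xi\,d\eta .$$

This integral converges absolutely and uniformly, since $r\ge1$. Also,

$$\int\frac{d\mu(u)}{4\sinh^2((z-u)/2)}=F'(z-i\pi\operatorname{sgn}\eta).$$

Using (2.3) and (2.4) with $b=\pi-|\eta|/2$, we obtain

$$\Big|\int\phi_1'\,d\mu\Big|\le Cw^{-r}\int_0^1\eta^{r-1}e^{-c\eta/\tau}\,d\eta\le CN^{-r}.$$

*Step 3: the term $\phi_0$, for $w\ge w_0$.* By (2.1), (2.3) and (2.5), $\int_0^w|F|\le C\tau e^{-4/\tau}$. To estimate $F$ on the negative axis, put $a_k=\sqrt{1+p_k}$ and

$$B(v)=\prod_{k=1}^{N-1}\frac{a_k-v}{a_k+v},\qquad T(t)=\frac{B(v)+B(-v)}2,\qquad v^2=1-t.$$

This is a Chebyshev rational function (cf. [2]). It has simple poles at the points $-p_k$ and is bounded at infinity, and $|T|\le1$ on $[1,\infty)$.

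For $0<p<1$, the function $(T(t)-T(-p))/(t+p)$ belongs to $V$. Hence

$$\frac{|F(\log p)|}{p}=\Big|\int\frac{d\mu}{t+p}\Big|\le\frac1{T(-p)}\le2B\big(\sqrt{1+p}\big).$$

On $[1,\sqrt2]$ we have $(\log B)'\le-2\sum a_k^{-1}\le-c/\tau$. Therefore $\int_{-\infty}^0|F|\le C\tau B(1)$. Moreover,

$$-\log B(1)=\sum_{k=1}^{N-1}\omega(k\tau)\ge\frac{\kappa-4e^{-w/2}}\tau-2.$$

The reflection $u\mapsto w-u$ gives the same bound for $\int_w^\infty|F|$. By Lemma 2.2,

$$\Big|\int\phi_0\,d\mu\Big|\le\frac CN\exp\Big(-\frac{\kappa-4e^{-w/2}}\tau\Big).$$

This is $O(N^{-1}e^{-\kappa/\tau})$ if $w\ge N^{2/3}$, and $O(e^{-N^{1/3}})$ otherwise. The upper estimate is proved.

*Step 4: the lower estimate.* By Lemma 2.1(i), we may assume $w\ge N^{2/3}$. The function

$$t(v)=\frac{1-v^2}{1-v^2/S}$$

maps the right half-plane conformally onto $\overline{\mathbb C}\setminus[1,S]$, and the imaginary axis into $[1,S]$. We now set

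$$a_k=\sqrt{\frac{1+p_k}{1+p_k/S}},\qquad B(v)=\prod_{k=1}^N\frac{a_k-v}{a_k+v},\qquad \mathcal L(g)=\frac1{2\pi i}\int_{i\mathbb R}\frac{g(t(v))B(v)}{(1+v)^2}\,dv.$$

The functional $\mathcal L$ has norm at most $1/2$. Since $t(a_k)=-p_k$, it annihilates $V$ by Cauchy's theorem. The function $\log t(v)$ is analytic in the half-plane cut along $[1,\sqrt S]$, with jump $\pm2\pi i$. Thus

$$|\mathcal L(\log t)|=\Big|\int_1^{\sqrt S}\frac{B(v)}{(1+v)^2}\,dv\Big|.$$

We split this integral at $a_1$ and $a_N$.

On $[1,a_1]$ we have $B\ge0$. Since $(a_k^2-1)^{-1}\le p_k^{-1}+4/S$,

$$-\log B(1)=\sum_k2\operatorname{arsinh}\frac1{\sqrt{a_k^2-1}}\le\frac\kappa\tau+\frac{4N}{\sqrt S}\le\frac\kappa\tau+C.$$

Also $a_k\ge1.4$ and $a_k^{-2}\le p_k^{-1}+S^{-1}$, so $|(\log B)'|\le C\sum a_k^{-1}\le C/\tau$ on $[1,1+\tau]$. The first part is therefore at least $c\tau e^{-\kappa/\tau}$.

On $[a_1,a_N]$, write $t(v)=-e^z$ with $\tau\le z\le w$. As a function of $z$, $B$ is analytic and bounded by $1$ in $|\operatorname{Im}z|<\pi$, and it vanishes at the points $k\tau$. The maximum principle and (2.5), with $z_k=k\tau$, give $|B|\le e^{-4/\tau}$.

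The last part is at most $1/a_N\le2e^{-w/2}$ in absolute value.

Since $\kappa<4$, $\tau$ is small and $1/\tau\le\sqrt w$, the first part dominates. As $x=w^{-1}\log t$, we conclude that $\operatorname{dist}(x,V)\ge cN^{-1}e^{-\kappa/\tau}$. □

**Remark 3.1.** On an infinite grid, the saturation error is governed by the Fourier transform of $\sigma_L'$ at $2\pi/\tau$, as in the theory of approximate approximations [8]. This gives the exponent $2\pi^2\approx19.7$. The much smaller constant $\kappa$ comes from the endpoints of the interval.

## 4 Gompertz functions: loss of resolution

This section accounts for the first term in (1.3). We begin with two lemmas on measures that annihilate exponentials.

**Lemma 4.1.** *If $n$ of the exponents satisfy $\lambda_j(S-1)\le n/100$, then $|\int P(t)\,d\mu|\le e^{-n}\|P\|_{[1,S]}$ for every polynomial $P$ of degree $d\le n/200$.*

*Proof.* Map $[1,S]$ affinely onto $y\in[-1,1]$. The function $R(\lambda)=\int e^{-\lambda y}d\mu$ satisfies $|R(\lambda)|\le e^{|\lambda|}$ and has $n$ zeros in the disc $|\lambda|\le n/200$. Jensen's inequality with radius $n$ gives $|R|\le e^{2n}100^{-n}\le e^{-2n}$ on that disc.

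By Cauchy's estimates, $|\int y^kd\mu|\le e^{-2n}$ for $k\le n/200$. On the unit circle, $|P|\le(1+\sqrt2)^d\|P\|_{[-1,1]}$. Hence the absolute values of the coefficients of $P$ have sum at most $5^d\|P\|\le e^n\|P\|$. □

**Lemma 4.2.** *Let $\rho$ be a finite measure on $[0,\infty)$ whose Laplace transform $R$ vanishes at distinct points $\beta_j\in(0,\Lambda]$, where $\sum\beta_j\ge8\Lambda^2$. If $m\ge1$ and $h\in C^m(\mathbb R)$ is supported in $[0,3]$, then*

$$\Big|\int h\,d\rho\Big|\le C_m\Lambda^{-m}\|h\|_{C^m}\|\rho\|.$$

*Proof.* Normalize both norms to $1$. On the half-disc $|\lambda|\le\Lambda$, $\operatorname{Re}\lambda\ge0$,

$$|R(\lambda)|^2\le\prod_j\Big|\frac{\lambda-\beta_j}{\lambda+\beta_j}\Big|^2=\prod_j\Big(1-\frac{4\beta_j\operatorname{Re}\lambda}{|\lambda+\beta_j|^2}\Big)\le e^{-8\operatorname{Re}\lambda}.$$

With $H(\lambda)=\int h(y)e^{\lambda y}dy$, we get $|HR|\le3e^{-\operatorname{Re}\lambda}$ there. Put $\chi(\xi)=(1-\xi^{2m})^{m+1}$ and

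$$h_\Lambda(y)=\frac1{2\pi}\int_{-\Lambda}^\Lambda\chi(\xi/\Lambda)H(i\xi)e^{-i\xi y}\,d\xi.$$

The kernel with Fourier transform $\chi\mathbf 1_{[-1,1]}$ is $O(|y|^{-m-2})$, has integral $1$, and has vanishing moments of orders $1,\dots,m-1$. Hence $\|h-h_\Lambda\|_\infty\le C_m\Lambda^{-m}$. Furthermore,

$$\int h_\Lambda\,d\rho=\frac1{2\pi i}\int_{-i\Lambda}^{i\Lambda}\chi(-i\lambda/\Lambda)H(\lambda)R(\lambda)\,d\lambda.$$

Move the path to the right semicircle. There $|\chi(-i\lambda/\Lambda)|\le C_m(\operatorname{Re}\lambda/\Lambda)^{m+1}$, so the integrand is $O(\Lambda^{-m-1})$. The path has length $\pi\Lambda$, and the claim follows. □

For the rest of this section, $\alpha$ may vary. We fix $\alpha_0>0$, assume that

$$w\ge1,\qquad\tau\le1/8,\qquad\alpha_0\le\alpha\le10^{-5}/\tau,\tag{4.1}$$

and put

$$D:=\sqrt{\alpha/\tau}+N/\sqrt S\ \ge\ \sqrt{8\alpha_0}.$$

Constants depend on $\alpha_0$, but not on $\alpha$. The next two lemmas show that $D$ is the order of the highest frequency, in the variable $u$, that $V$ resolves on the whole interval.

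**Lemma 4.3.** *Under (4.1), $|\int g(u)\,d\mu|\le C_mD^{-m}\|g\|_{C^m(\mathbb R)}$ for every $m\ge1$.*

*Proof.* Let $\|g\|_{C^m}=1$.

*Case 1: $\sqrt{\alpha/\tau}\ge N/\sqrt S$.* By a partition of unity, $g=\sum_{l=0}^{\lceil w\rceil}g_l$ on $[0,w]$, where $g_l$ is supported in $[l-1,l+1]$ and $\|g_l\|_{C^m}\le C_m$.

Put $\gamma=\alpha_0e^{-3}$ and $y=e^{u-l}$, and let $\rho_l$ be the measure $ye^{-\gamma y}d\mu$ in the variable $y$. Then

$$\sum_l\|\rho_l\|\le\sup_u\sum_le^{u-l}\exp(-\gamma e^{u-l})\le C.$$

Also $\int g_l\,d\mu=\int h_l\,d\rho_l$, where $h_l(y)=y^{-1}e^{\gamma y}g_l(l+\log y)$ is supported in $[1/e,e]$ and has bounded $C^m$ norm.

The equation $F'(z_k)=0$ says that the Laplace transform of $\rho_l$ vanishes at $\alpha e^{l-z_k}-\gamma$. By (2.2), at least $1/(2\tau)$ of these points lie in $[\alpha/12,8\alpha]$. Put $\Lambda=\sqrt{\alpha/(192\tau)}$. The sum of these points is at least $8\Lambda^2$, and $8\alpha\le\Lambda$ by (4.1). Since $\Lambda\asymp D$, it remains to apply Lemma 4.2 and sum over $l$.

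*Case 2: $\sqrt{\alpha/\tau}<N/\sqrt S$.* The $n=\lfloor N/2\rfloor$ exponents with $j\ge N/2$ satisfy

$$\lambda_jS\le\alpha\sqrt S\le N\sqrt{\alpha\tau}\le n/100.$$

After a cutoff, we may assume that $g(u)=0$ for $u\le-1$. Then $v\mapsto g(2\log|v|)$ is even and has bounded $C^m(\mathbb R)$ norm. Apply Jackson's theorem on $[-\sqrt S,\sqrt S]$ and take the even part. This gives a polynomial $P$ in $t=v^2$, of degree at most $n/200$, with

$$\|g-P\|_{[1,S]}\le C_m(\sqrt S/N)^m\le C_mD^{-m}.$$

By Lemma 4.1, $|\int P\,d\mu|\le C_me^{-n}\le C_mD^{-m}$. □

For the converse we need a form of Turán's inequality [13]. With $\ell=S-1$ and $n=N+1$, every $G\in V$, as a function of $t$, satisfies

$$|G(1+y)|\le(2ey/\ell)^n\|G\|_{[1,S]}\le e^{2ny/\ell}\|G\|_{[1,S]},\qquad y\ge\ell.\tag{4.2}$$

To see this, write $y=y_0+m\ell/n$ with $0\le y_0<\ell/n$ and an integer $m\ge n$. Then $G(1+y_0+\nu\ell/n)=\sum_{j=1}^n b_j\zeta_j^\nu$, with $0<\zeta_j\le1$. Newton interpolation of $\zeta^m$ at the $\zeta_j$ expresses $G(1+y)$ through the values with $0\le\nu<n$. The absolute values of the coefficients have sum at most $\sum_{k<n}2^k\binom mk\le(2em/n)^n$.

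**Lemma 4.4.** *Under (4.1), there is a positive integer $M\le CD$ such that $\operatorname{dist}(\cos\pi Mu,V)\ge1/2$.*

*Proof.* We first show, by adapting Newman's contour argument [10], that

$$|G(t)|\le e^{CD}\|G\|_{[1,S]},\qquad G\in V,\quad t\in\mathbb C,\quad|t-1|\le4.\tag{4.3}$$

Let $\|G\|_{[1,S]}=1$, $\varepsilon=2(N+1)/(S-1)$ and $q(y)=e^{-\varepsilon y}G(1+y)$. By (4.2), $|q|\le1$ on $[0,\infty)$. We have $q=\sum b_je^{-\beta_jy}$, where the $\beta_j$ are $\varepsilon$ and the numbers $\lambda_j+\varepsilon$. By (4.1), $\sum\beta_j\le CD^2$ and $\max\beta_j\le CD$. Choose $\Lambda\asymp D$ with $\Lambda\ge2\max\beta_j$.

The Laplace transform $\hat q(\lambda)=\sum b_j/(\lambda+\beta_j)$ is bounded by $1/\operatorname{Re}\lambda$ in the right half-plane. So $W(\zeta)=\zeta^{-2}\hat q(1/\zeta)$ is bounded by $\Lambda$ on the line $\operatorname{Re}\zeta=1/\Lambda$. Its poles are simple and lie among $0$ and the points $-1/\beta_j$. The maximum principle to the left of that line gives, for $|\zeta|=1/\Lambda$,

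$$|W(\zeta)|\le\Lambda\Big|\frac{\zeta-2/\Lambda}\zeta\Big|\prod_j\Big|\frac{\zeta-2/\Lambda-1/\beta_j}{\zeta+1/\beta_j}\Big|\le3\Lambda\exp\Big(\frac5\Lambda\sum_j\beta_j\Big).$$

Thus $|\hat q|\le3\Lambda^{-1}e^{CD}$ on $|\lambda|=\Lambda$. The formula $q(y)=\frac1{2\pi i}\oint_{|\lambda|=\Lambda}\hat q(\lambda)e^{\lambda y}d\lambda$ now yields (4.3).

Suppose that $\|\cos\pi Mu-G\|_\infty\le1/2$. Then $\|G\|_\infty\le3/2$, $|G|\ge1/2$ at $t=1$, and $G$ has at least $M$ zeros in $1\le t\le e$. Jensen's inequality and (4.3) give $2^M\le3e^{CD}$. This fails when $M$ exceeds a suitable multiple of $D$. □

**Theorem 4.1.** *Let $0<\delta<1$. If (4.1) holds and $w\le N^{1-\delta}$, then*

$$E_r(\sigma_\alpha;N,w)\asymp\Big(\sqrt{\alpha Nw}+Nwe^{-w/2}\Big)^{-r},$$

*with constants depending only on $r,\delta,\alpha_0$. The lower estimate requires only (4.1).*

*Proof.* The right-hand side is $(wD)^{-r}$. As a function of $x$, $\cos\pi Mu$ has $C^r$ norm at most $(\pi Mw)^r$. So Lemma 4.4 gives the lower estimate.

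By Lemmas 2.2 and 4.3, under (4.1) alone,

$$\Big|\int\phi_1'\,d\mu\Big|\le C(wD)^{-r}.\tag{4.4}$$

If $w\le N^{1-\delta}$, then $D\ge cN^{\delta/2}$. Lemma 4.3 with $m\ge2r/\delta$ gives $|\int\phi_0\,d\mu|\le CN^{-r}$. Since $wD\le N$, the upper estimate follows. □

## 5 Gompertz functions with arbitrary slope

From now on $\alpha$ is fixed, and constants may depend on it. The next two lemmas account for the second term in (1.3). In both, $N$ is large, $\tau$ is small and $w\ge N^{2/3}$. In particular,

$$A:=\sum_j\lambda_j=\frac\alpha\tau+O(1).$$

**Lemma 5.1.** $\|F\|_{L^1(\mathbb R)}\le C\sqrt\tau\,e^{-\sqrt{8\alpha/\tau}}$.

*Proof.* By (2.1), (2.3) and (2.4), $\int_0^w|F|\le Ce^{-c/\tau}$. For the remaining ranges, write $F(z)=L(\alpha e^{-z})$, where $L(\lambda)=\int e^{-\lambda t}d\mu$. We have to integrate $|L(\lambda)|/\lambda$ over $(0,\alpha/S]$ and $[\alpha,\infty)$.

Since $L(0)=0$, the function $L(\lambda)/\lambda$ is entire, and it is bounded by $CS$ for $|\lambda|\le7\alpha/S$. It has at least $\lfloor1/\tau\rfloor$ zeros in $[\alpha/S,3\alpha/S]$. Jensen's inequality with radius $6\alpha/S$ bounds it by $CS\,2^{-1/\tau}$ on $(0,\alpha/S]$. This range thus contributes $O(2^{-1/\tau})$.

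For the range $\lambda\ge\alpha$, write

$$L(\lambda)=e^{-\lambda}B(\lambda)Q(\lambda),\qquad B(\lambda)=\prod_j\frac{\lambda-\lambda_j}{\lambda+\lambda_j}.$$

Here $0\le B(\lambda)\le e^{-2A/\lambda}$, and $Q$ is bounded and analytic in the right half-plane. By Poisson's formula,

$$|Q(\lambda)|\le\sup_{y\ge0}\Big|\frac1\pi\int_{\mathbb R}\frac{\lambda\,e^{i(\theta(\xi)-y\xi)}}{\lambda^2+\xi^2}\,d\xi\Big|,\qquad\theta(\xi)=2\sum_j\arctan\frac\xi{\lambda_j}.$$

For $|\xi|\ge\alpha$ we have $|\theta''(\xi)|\ge A|\xi|^{-3}$. By van der Corput's lemma [12, Ch. VIII], $|\int_Iae^{i\vartheta}|\le C\max_I|a|/\min_I|\vartheta''|^{1/2}$ for a monotone amplitude $a$. So the range $X\le|\xi|\le2X$, with $X\ge\alpha$, contributes at most

$$C\frac{\lambda}{\lambda^2+X^2}\sqrt{\frac{X^3}A}.$$

Summing over $X=2^k\alpha$, and estimating the range $|\xi|\le\alpha$ trivially, we get $|Q(\lambda)|\le C(\sqrt{\lambda/A}+1/\lambda)$. With $\Lambda=\sqrt{2A}$ and $\lambda=\Lambda e^y$,

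$$\int_\alpha^\infty|L(\lambda)|\frac{d\lambda}\lambda\le\frac C{\sqrt\Lambda}\int_{\mathbb R}e^{|y|-2\Lambda\cosh y}\,dy\le\frac C\Lambda e^{-2\Lambda}.$$

Since $2\Lambda=\sqrt{8\alpha/\tau}+O(1)$, the lemma follows. □

**Lemma 5.2.** $d:=\operatorname{dist}(\log t,V)\ge c\sqrt\tau\,e^{-\sqrt{8\alpha/\tau}}$.

*Proof.* Let $G$ be a best approximation, so that $\|G\|_{[1,S]}\le2w$. Put $\varepsilon=1/N$. By (4.2), and since $S\ge\exp(N^{2/3})$,

$$\sup_{y\ge0}\,e^{-\varepsilon y}\,|\log(1+y)-G(1+y)|\le d+e^{-N}.\tag{5.1}$$

Let the $\beta_j$ be $\varepsilon$ and the numbers $\lambda_j+\varepsilon$. Set

$$\Lambda^2=2\sum_j\beta_j=\frac{2\alpha}\tau+O(1),\qquad B(\lambda)=\prod_j\frac{\lambda-\beta_j}{\lambda+\beta_j},\qquad Q(\lambda)=\frac{\Lambda\lambda^2}{(\lambda+\Lambda)^3}.$$

Let $\varphi$ be the function on $(0,\infty)$ with Laplace transform $BQ$. On the imaginary axis, $|B|=1$ and $|B'(i\xi)|\le\Lambda^2/\xi^2$. Hence $|BQ|+|(BQ)'|\le C\Lambda(\xi^2+\Lambda^2)^{-1/2}$ there. By Plancherel's theorem,

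$$\|\varphi\|_1\le C\big(\|\varphi\|_2+\|y\varphi\|_2\big)\le C\sqrt\Lambda.\tag{5.2}$$

The function $\varphi$ annihilates $e^{-\varepsilon y}G(1+y)$. From $\log(1+y)=\int_0^\infty e^{-\lambda}(1-e^{-\lambda y})\,d\lambda/\lambda$ and $B(\varepsilon)=0$, we get

$$-\int_0^\infty\varphi(y)e^{-\varepsilon y}\log(1+y)\,dy=\int_0^\infty e^{-\lambda}(BQ)(\lambda+\varepsilon)\frac{d\lambda}\lambda=:J.$$

The last integrand is nonnegative for $\lambda\ge\alpha$. For $|\lambda-\Lambda|\le\sqrt\Lambda$ we have $Q(\lambda+\varepsilon)\ge c$ and

$$e^{-\lambda}B(\lambda+\varepsilon)\ge\exp\Big(-\lambda-\frac{\Lambda^2}\lambda-\frac{\sum\beta_j^3}{\lambda^3}\Big)\ge ce^{-2\Lambda}.$$

So $[\alpha,\infty)$ contributes at least $c\Lambda^{-1/2}e^{-2\Lambda}$ to $J$.

For $0<\lambda\le\alpha$, put $\nu=\max\{\lambda,\varepsilon\}$. At least $c/\tau$ of the $\lambda_j$ lie in $[\nu/4,\nu/2]$, and each gives a factor of $B(\lambda+\varepsilon)$ of modulus at most $3/5$. The zero $\varepsilon$ gives the factor $\lambda/(\lambda+2\varepsilon)$. Since $Q(\lambda+\varepsilon)\le(\lambda+\varepsilon)^2/\Lambda^2$, this range contributes $O(e^{-c/\tau})$.

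Thus $J\ge c\Lambda^{-1/2}e^{-2\Lambda}$ for small $\tau$. By (5.1) and (5.2), $d+e^{-N}\ge c\Lambda^{-1}e^{-2\Lambda}$. The term $e^{-N}$ is negligible, because $\Lambda\le CN^{1/6}$. □

**Theorem 5.1.** *Let $\alpha>0$ be fixed. For all $N\in\mathbb N^+$ and $0<w\le N$,*

$$E_r(\sigma_\alpha;N,w)\asymp\Big(\sqrt{Nw}+N(1+w)e^{-w/2}\Big)^{-r}+\frac{e^{-\sqrt{8\alpha N/w}}}{\sqrt{Nw}}.$$

*For $w\ge N$, $E_r(\sigma_\alpha;N,w)\asymp1/N$.*

*Proof.* By Remark 2.1, let $N$ be large and $\tau$ small. The second term equals $N^{-1}\tau^{-1/2}e^{-\sqrt{8\alpha/\tau}}$, and is $O(N^{-r})$ when $w\le N^{2/3}$.

*Case 1: $w\le1$.* Lemma 4.1 applies with $n=N$. Jackson's theorem, used as in Step 1 of Theorem 3.1, gives $E_r\le CN^{-r}$. Lemma 2.1(i) gives the converse.

*Case 2: $1\le w\le N^{2/3}$.* This is contained in Theorem 4.1.

*Case 3: $w\ge N^{2/3}$.* Note that $\sqrt\tau/w=(Nw)^{-1/2}$. The upper estimate follows from (4.4) and Lemmas 2.2 and 5.1. The lower estimate follows from Theorem 4.1 and from Lemma 5.2, since $x=1-w^{-1}\log t$. □

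## 6 Applications and examples

In this section $w=w_N$ is an arbitrary sequence of positive slopes, and $N\to\infty$.

**Corollary 6.1.** *Let $r\ge2$, and let $\alpha$ be fixed.*

*(i) $E_r(\sigma_L;N,w)=O(N^{-r})$ if and only if $\kappa N/w-(r-1)\log N$ is bounded below.*

*(ii) $E_r(\sigma_\alpha;N,w)=O(N^{-r})$ if and only if $w$ is bounded.*

*Proof.* Part (i), and the sufficiency in (ii), are read off from Theorems 3.1 and 5.1. Suppose that the Gompertz error is $O(N^{-r})$ and that $w\to\infty$ along a subsequence. The first term in (1.3) forces $w\ge cN$ along it. But then the error has order $1/N$, a contradiction. □

**Corollary 6.2.** *For fixed $r\ge1$ and $\alpha$, the ratio $E_r(\sigma_\alpha;N,w)/E_r(\sigma_L;N,w)$ is bounded away from zero. It tends to infinity if and only if $w\to\infty$ and $w/N\to0$.*

*Proof.* For $w\ge N$, both errors have order $1/N$. For $w\le N$, the ratios of the corresponding terms in (1.3) and (1.2) are

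$$\big(\sqrt\tau+(1+w)e^{-w/2}\big)^{-r}\qquad\text{and}\qquad\tau^{-1/2}e^{\kappa/\tau-\sqrt{8\alpha/\tau}}.$$

Both are bounded away from zero, and both tend to infinity if $w\to\infty$ and $\tau\to0$. Along a subsequence on which $w$ or $1/\tau$ is bounded, the two errors have the same order. □

The comparison in [3, Example 7.1] uses slopes of order $N^2$. There, the two best possible errors differ by at most a constant factor.

**Remark 6.1.** Passing from $\sigma_1$ to $\sigma_\alpha$ amounts to moving all nodes to the right by $w^{-1}\log\alpha$. Suppose that $w\to\infty$ and $w\le N^{1-\delta}$. By Theorem 4.1, within the range $1\le\alpha\le10^{-5}N/w$ the order $N^{-r}$ holds exactly when $\alpha\asymp N/w$. Thus a translation by $w^{-1}(\log(N/w)+O(1))$ repairs the Gompertz sums without adding any unit.

**Example 6.1.** For $r\ge2$ and fixed $\alpha$, Theorems 3.1 and 5.1 give the following exact orders.

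| Slope $w$ | Logistic | Gompertz |
|---|---|---|
| $O(1)$ | $N^{-r}$ | $N^{-r}$ |
| $\theta\log N$, $\ 0<\theta\le1$ | $N^{-r}$ | $(N^{1-\theta/2}\log N)^{-r}$ |
| $\theta\log N$, $\ \theta>1$ | $N^{-r}$ | $(N\log N)^{-r/2}$ |
| $N^\theta$, $\ 0<\theta<1$ | $N^{-r}$ | $N^{-r(1+\theta)/2}$ |
| $\theta N/\log N$, $\ \theta>0$ | $N^{-\min\{r,\,1+\kappa/\theta\}}$ | $N^{-1}\sqrt{\log N}\;e^{-\sqrt{(8\alpha/\theta)\log N}}$ |
| $w\ge N$ | $N^{-1}$ | $N^{-1}$ |

As the slope grows, the Gompertz sums lose half of their order, recover almost all of it, and then fall to first order.
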